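# APPROXIMATION GUARANTEES FOR DUAL SPEED RESTLESS BANDITS WITH ONE SPEED PER PROJECT

Claude

*Autonomous unpublished manuscript*

### Abstract

In a dual speed restless bandit, a passive project follows its active dynamics more slowly. We study the discounted problem with one server, $N$ projects and nonnegative rewards. Suppose that the passive speed is constant within each project and that the largest speed is $\hat\varepsilon<1$. We give a randomised policy which earns a fraction $c/\log_2\{2/(1-\hat\varepsilon)\}$ of the optimal reward, where $c$ is a small absolute constant. It is computable in time polynomial in the input length and the mean horizon. The fraction does not depend on $N$, the active dynamics, the initial state or the discount factor. The index policy has no such guarantee, and for each rational common speed in $(0,1)$ there is no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. If the speed may vary within a project, approximation within a factor $N^{1-\zeta}$ is NP-hard for every $\zeta>0$, even with only two speeds, one fixed and the other equal to $1-N^{-3}$.

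*Keywords:* Approximation algorithm; dual speed; index policy; linear programming relaxation; restless bandit

AMS 2020 Subject Classification: Primary 90B36; Secondary 68W25, 90C40

## 1. Introduction

Gittins (1979) showed that a single server is optimally shared among Markovian projects by an index rule, provided that unattended projects stand still. Whittle (1988) dropped this proviso and proposed an index heuristic for the resulting restless bandit problem. Papadimitriou and Tsitsiklis (1999) proved that problem to be PSPACE-hard, so performance guarantees must draw on special structure.

Glazebrook, Niño-Mora and Ansell (2002) introduced the *dual speed* class, in which a passive project in state $i$ makes an active-type transition with probability $\varepsilon_i$ and otherwise stays put. They proved indexability and bounded the loss of the index policy to first order in $\hat\varepsilon=\max_i\varepsilon_i$. With $N$ projects and discount factor $\beta$, their bound exceeds the largest possible reward once $2(N-1)\hat\varepsilon\beta>1-\beta$. Their experiments went well beyond this range, and the loss never exceeded 3.30%. All of those experiments share a feature which their theory does not use: each project has the same speed in all of its states.

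Later work does not appear to provide multiplicative guarantees for this class; see the review by Niño-Mora (2023). Guha *et al.* (2010) obtained a 2-approximation for *monotone* bandits, a different class, under the average reward criterion. The asymptotic results of Weber and Weiss (1990), Zhang and Frazier (2022) and Hong *et al.* (2023) let the number of servers grow in proportion to the number of projects.

We ask whether having one speed per project changes what can be guaranteed, and we show that it does. For nonnegative rewards and $\hat\varepsilon<1$, a policy computable in time polynomial in the input length and $1/(1-\beta)$ comes within a factor $O(\log\{2/(1-\hat\varepsilon)\})$ of optimal. This is an absolute constant for speeds bounded away from 1, and it is $O(\log N)$ when $\hat\varepsilon=1-N^{-3}$. For the latter value of $\hat\varepsilon$, allowing two speeds within a project makes even a factor $N^{1-\zeta}$ NP-hard to achieve. With a fixed common speed, the index policy can lose a factor of order $N$, and approximation arbitrarily close to 1 is NP-hard.

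Our policy rounds a relaxation with one capacity constraint per epoch, as used by Brown and Smith (2020) and Zhang and Frazier (2022). Rounding time-indexed programs, and closing the gaps in a project's schedule, are ideas of Gupta *et al.* (2011) for bandits that are not restless. Keeping real projects in step with simulated ones is an idea of Hong *et al.* (2023). The difficulty here is that a project which is refused service keeps moving, so that its later rewards may fall due at the wrong times.

Section 2 describes the model and divides the reward of the relaxation into an early and a late part. Sections 3 and 4 recover a fraction of each part, and Section 5 combines them into the guarantee. The negative results are in Section 6.

## 2. The dual speed restless bandit problem

There are $N\ge2$ projects, with given initial states and disjoint finite state spaces whose union is $E$. Exactly one project is active at each epoch $t=0,1,\dots$. An active project in state $i$ earns $\beta^tr_i$, where $r_i\ge0$ and $0<\beta<1$, and moves according to the matrix $P^1=P$. A passive project earns nothing and moves according to

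$$P^0_{ij}=\varepsilon_iP_{ij}+(1-\varepsilon_i)\mathbf 1(i=j).$$

Projects move independently given the actions. We write $R^u$ for the expected total reward of a policy $u$ and $R^{\rm opt}$ for its maximum. Policies may be randomised and history dependent, which does not alter $R^{\rm opt}$. In statements about computation, the data are rational and listed explicitly.

The following holds throughout, except in Section 6.2.

**Assumption 1.** All states of project $n$ have the same speed, denoted by $\varepsilon_n$, and $\hat\varepsilon=\max_n\varepsilon_n<1$.

Put

$$\Lambda=1+\Big\lfloor\log_2\frac1{1-\hat\varepsilon}\Big\rfloor,\qquad g_n=\frac{1-\varepsilon_n}{\varepsilon_n},$$

so that $g_n\ge1-\varepsilon_n>2^{-\Lambda}$.

Project $n$ may be realised from a *route*, which is a Markov chain with matrix $P$, and an independent sequence of Bernoulli$(\varepsilon_n)$ *coins*. When active, it takes one *step* along its route. In its $k$th passive epoch it steps if the $k$th coin is 1, and otherwise it *pauses*. We may suppose that steps are observed: if a passive project keeps its state, the controller can sample the coin from its conditional law. Let $\Xi(k)$ be the sum of the first $k$ coins. After $y$ active and $k$ passive epochs, *in any order*, the project has taken

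$$y+\Xi(k)\tag{1}$$

steps. This is the main consequence of Assumption 1.

A *plan* is a randomised, history dependent rule for making one project active or passive. A family of plans, one for each project, has *load* at most $\rho$ if

$$\sum_n\mathrm P(\text{plan }n\text{ is active at }t)\le\rho\qquad\text{for all }t.$$

Its *value* is the sum of the expected rewards of the plans. Let $R^{\rm rel}$ be the supremum of the values of families of load at most 1. Any policy yields such a family, since each plan can simulate the other projects. Hence $R^{\rm opt}\le R^{\rm rel}$.

The $j$th activation made by a plan is said to have *rank* $j$. For project $n$ it is *early* if $j\le H_n$ and *late* otherwise, where

$$H_n=1+\Big\lfloor\frac1{16g_n(1-\beta)}\Big\rfloor.\tag{2}$$

The value of a family splits accordingly as $V=V^{\rm e}+V^{\rm l}$.

We shall modify plans by *skipping* activations. The original plan is run on a *virtual* clock. When it calls for an activation that is to be skipped, the project is left passive until it steps, and the whole wait counts as one virtual epoch. The $k$th skip adds $\xi_k$ epochs of delay, where $\mathrm P(\xi_k=d)=\varepsilon_n(1-\varepsilon_n)^d$ for $d\ge0$.

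The ranks to be skipped will always be chosen independently of the project. The virtual run then has the law of the original plan, and it is independent of that choice and of the i.i.d. variables $\xi_k$. With $S_k=\xi_1+\dots+\xi_k$, we have

$$\mathrm E\xi_k=g_n,\quad \operatorname{var}\xi_k=g_n(1+g_n),\quad \mathrm Ez^{\xi_k}=\frac1{1+g_n(1-z)},\quad\sum_{k\ge1}\mathrm P(S_k=d)=\frac1{g_n}.\tag{3}$$

The last identity holds for every $d\ge0$ and follows by summing powers of the generating function. If $\varepsilon_n=0$, we take $g_n=\xi_k=\infty$, $H_n=1$ and $0\cdot\infty=0$.

In Sections 3 and 4 the server is allowed to idle. This is dealt with in Section 5.

## 3. Policies for the early reward

Consider independent runs of a family of plans. Call these runs *shadows* and their activations *requests*. Suppose that each request carries a label, known when it is issued, and that labels increase strictly along each shadow. The requests join a queue. In each epoch the queue serves a pending request of least label, if there is one, with ties broken by project number. A request is pending from its epoch of issue until it is served.

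**Lemma 1.** (Catching up.) *There is a policy which activates project $n$ exactly when the queue serves one of its requests. Whenever a request is served in its epoch of issue, the project is in the same state as its shadow.*

*Proof.* Give each project the same route and the same sequence of coins as its shadow. We first check that the policy does not anticipate.

Suppose that a project has been activated $y$ times before epoch $t$, and let $y^*(s)$ be the number of requests issued by its shadow before epoch $s$. Then $y\le y^*(t)$. The controller needs only to know whether the $(y+1)$th request has been issued by epoch $t$, and if so its label. This requires the shadow only at epochs $s\le t$ with $y^*(s)\le y$. At any such epoch,

$$s-y^*(s)\le t-y^*(t)\le t-y.$$

So the shadow has used no more coins than the project, and by (1) it has taken no more steps. All the required information has therefore been observed.

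If a request issued at $t$ is served at $t$, then all earlier requests of the same shadow have been served, because their labels are smaller. Thus $y=y^*(t)$, and (1) shows that the states agree. ∎

A bound on the load does not prevent the queue from being congested at particular epochs with probability near 1. We shall therefore give each request a random delay, and give priority to the requests whose delays are small.

**Lemma 2.** *From any family of plans of load at most 1 one can construct a policy which earns at least $2^{-19}V^{\rm e}/\Lambda$.*

*Proof.* **The shadows.** Retain each project independently with probability $\delta=2^{-15}/\Lambda$. The others issue no requests. For each retained project, choose a parity (odd or even) and a number $\Theta\in[0,1]$, uniformly and independently. Run its plan until the early activations are exhausted. An activation whose rank has the chosen parity is requested with probability $\Theta$, independently given $\Theta$. All other activations are skipped.

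This defines the shadow. It never issues requests in consecutive epochs. A request of project $n$ that arises from rank $j$ is given the label $g_n(j-1)$. We use the policy of Lemma 1.

Fix a retained project $n$ and a rank $j\le H_n$, and put

$$\lambda=g_n(j-1),\qquad w=1+\lfloor16\lambda\rfloor.$$

Let $A$ be the event that rank $j$ is marked for a request, so that $\mathrm P(A)=\frac14$. Let $\Delta$ be the delay caused by skipping lower ranks. Since $\mathrm E\Delta\le\lambda$, Markov's inequality and (2) give

$$\mathrm P(\Delta\ge w)\le\tfrac1{16},\qquad \mathrm E(1-\beta^\Delta)\le(1-\beta)\lambda\le\tfrac1{16}.\tag{4}$$

We also have

$$\mathrm P(A,\ \Delta=d)\le17/w\qquad\text{for all }d.\tag{5}$$

This is trivial for $j=1$. For $j\ge2$, condition on $j$ having the chosen parity. A binomial variable with a uniform success probability is uniformly distributed, so the number of earlier skips is uniform on $\lceil j/2\rceil$ positive integers. By (3), the left-hand side of (5) is at most $\min\{1,1/(g_nj)\}$. Finally, $w\le17\max\{1,g_nj\}$.

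**Crowded epochs.** For an interval $I$ of epochs, let $Z(I)$ be the number of requests with labels at most $\lambda$ issued in $I$ by projects other than $n$. Call $t$ *crowded* if $Z((t-l,t])>l/2$ for some integer $l\ge1$. The set of crowded epochs is independent of the shadow of $n$.

Suppose that our request is issued at $t$ but is not served at $t$. Let $(t-l,t]$ be the longest run of epochs ending at $t$ in which requests with labels at most $\lambda$ are served. Then $l\ge1$. All $l$ of these requests were issued during the run, since none was pending at $t-l$. At most $\lceil l/2\rceil-1$ of them belong to project $n$, because its requests are never consecutive and ours is not among them. Hence $t$ is crowded. It follows that a request issued at an uncrowded epoch is served at once.

**Moments of $Z$.** The requests of a project $m$ counted by $Z$ have ranks at most $k+1$, where $k=\lfloor\lambda/g_m\rfloor$. Their number is at most

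$$1+\lambda/g_m\le2^{\Lambda+1}w.$$

Their delays are at most that project's $S_k$, and (3) gives

$$\mathrm ES_k^2\le\lambda+2\lambda^2\le w^2/4.$$

A virtual activation $d\ge1$ epochs before the start of $I$ therefore produces a request in $I$ with probability at most $\min\{1,w^2/(4d^2)\}$. These bounds sum to at most $w$. Since the load is at most 1 and the shadows are independent, for $|I|\ge w$ we obtain

$$\mathrm EZ(I)\le\delta(|I|+w)\le2\delta|I|,\qquad\operatorname{var}Z(I)\le2^{\Lambda+1}w\,\mathrm EZ(I).\tag{6}$$

**The number of crowded epochs.** Fix an interval $I$ of $w$ epochs. For $i\ge0$, let $I_i$ consist of the $2^{i+1}w$ epochs ending with the last epoch of $I$.

First consider the epochs of $I$ that are crowded with some $l\le w$. Select the latest of them together with its interval, then the latest one not yet covered, and so on. The selected intervals are disjoint, lie in $I_0$ and cover all these epochs. Their number is therefore at most $2Z(I_0)$, whose mean is at most $8\delta w$.

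Next, if some epoch of $I$ is crowded with $2^{i-1}w<l\le2^iw$, where $i\ge1$, then $Z(I_i)>|I_i|/8$. By (6) and the inequalities of Markov and Chebyshev, this has probability at most

$$\min\{16\delta,\ 2^{\Lambda+9-i}\delta\}.$$

The sum over $i\ge1$ is at most $16\delta(\Lambda+6)$. Altogether, the expected number of crowded epochs in $I$ is at most $120\Lambda\delta w$.

**The reward.** Condition on the virtual run of project $n$, and suppose that its $j$th activation occurs at epoch $s$ in state $i$. By (5) and independence,

$$\mathrm P(A,\ \Delta<w,\ s+\Delta\text{ is crowded})\le17\cdot120\Lambda\delta\le\tfrac1{16}.$$

By Lemma 1 and (4), the expected reward collected from this activation is at least

$$\beta^sr_i\,\mathrm E\big[\beta^\Delta;\ A,\ s+\Delta\text{ is not crowded}\big]\ge\beta^sr_i\big(\tfrac14-\tfrac3{16}\big).$$

Summing over ranks and projects gives at least $\delta V^{\rm e}/16$. ∎

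## 4. Policies for the late reward

Late activations cannot be treated in the same way, since skipping so many of their predecessors would cost too much through discounting. Instead we close the gaps between them. Call a plan *unbroken* if its active epochs always form an interval, possibly empty or infinite.

**Lemma 3.** (Closing the gaps.) *From any family of plans of load at most 1 one can construct a family of unbroken plans with load at most $264\Lambda$ and value at least $V^{\rm l}/78$.*

*Proof.* **The new plan.** For project $n$, write $H=H_n$. Independently choose $K$ uniformly from $\{1,\dots,H\}$ and $D$ with

$$\mathrm P(D=d)=(1-\beta)\beta^d,\qquad d\ge0.$$

Call the virtual activation of rank $K$ the *trigger*. For a virtual epoch $s$ at or after the trigger, let $p_n(s)$ be the number of virtual pauses after the trigger and before $s$. A step taken at virtual epoch $s$, whether active or passive, is *scheduled* for the real epoch

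$$s-p_n(s)+D.$$

Successive steps are thus scheduled for consecutive epochs.

The new plan begins by skipping every activation. It waits for a real epoch at which the project's next step is the one scheduled for that epoch. From then on it is continuously active, and so keeps to the schedule. It continues the virtual run by tossing private coins for the virtual passive epochs, and virtual pauses now take no real time. Finally, each virtual pause after the trigger, in either phase, *stops* the plan with probability $1-\beta$, independently. A stopped plan is passive for ever.

This plan is unbroken. It does not anticipate, because the schedule is known as soon as the virtual clock reaches the trigger, and if the trigger's scheduled epoch has passed by then, the project never meets the schedule.

**The value.** Consider a virtual run with a late activation. Let $s_j$ be the virtual epoch of rank $j$, and suppose that

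$$S_{K-1}\le D<S_H.\tag{7}$$

The virtual clock reaches the trigger at real epoch $s_K+S_{K-1}$, which is no later than scheduled. If the project stayed passive, it would take the step of rank $H$ at epoch $s_H+S_H$, which is later than scheduled.

Take the first step, from the trigger on, which the passive project would take no earlier than scheduled. The project is waiting to take this step at its scheduled epoch. Unless stopped, the plan therefore joins the schedule before any late activation.

On the event (7), a late activation at virtual epoch $s$ is consequently carried out at epoch $s-p_n(s)+D$ with probability $\beta^{p_n(s)}$. Its expected discount factor is $\beta^{s+D}$. Put $\phi=\mathrm E\beta^{2\xi_1}$. The fraction of the late reward that is retained is at least

$$\mathrm E[\beta^D;\ S_{K-1}\le D<S_H]=\frac1{(1+\beta)H}\sum_{i=1}^Hi\,\phi^{i-1}(1-\phi)\ge\tfrac14\phi^{H-1}(1-\phi^H).$$

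By (2) and (3),

$$\phi^{H-1}\ge1-2g_n(1-\beta)(H-1)\ge\tfrac78,\qquad\phi^{-H}\ge1+Hg_n(1-\beta)\ge\tfrac{17}{16}.$$

The fraction is thus at least $7/544>1/78$.

**The load.** Let $\gamma=\sqrt\beta$. Plan $n$ is active at real epoch $t$ only if some virtual step is scheduled for $t$ and the plan has not been stopped before it. Condition on the virtual run and on $K$. For a step at virtual epoch $s$, with $p=p_n(s)$, this event has probability

$$(1-\beta)\beta^{t-s+2p}\,\mathbf 1(p\ge s-t)\le(1-\beta)\gamma^{|t-s|}\gamma^p.$$

Let $W_s=\sum\varepsilon_n\gamma^{p_n(s)}$, the sum being over projects triggered before virtual epoch $s$. The expected number of virtual activations at $s$ is at most 1, and a passive project steps with probability $\varepsilon_n$. The load at $t$ is therefore at most

$$(1-\beta)\sum_s\gamma^{|t-s|}(1+\mathrm EW_s)\le4\big(1+\sup_s\mathrm EW_s\big).\tag{8}$$

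For $1\le k\le\Lambda$, let $W_s^k$ be the part of $W_s$ due to projects with $2^{-k}<1-\varepsilon_n\le2^{1-k}$. For these projects, (2) gives

$$\frac{\varepsilon_n}{H_n}\le16(1-\varepsilon_n)(1-\beta)\le64\cdot2^{-k}(1-\gamma).$$

This bounds the expected increase in $W_s^k$ due to triggers at $s$. On the other hand, the term of each passive project is multiplied by $\gamma$ with probability greater than $2^{-k}$. The terms of the active projects have expected sum at most 1. Hence

$$\mathrm EW^k_{s+1}\le\mathrm EW^k_s+2^{-k}(1-\gamma)(65-\mathrm EW_s^k).$$

Since $W_0^k=0$, we obtain $\mathrm EW_s^k\le65$ for all $s$. The bound (8) is then at most $4(1+65\Lambda)\le264\Lambda$. ∎

The next lemma is the usual argument for allocating a reusable resource; compare Dickerson *et al.* (2018).

**Lemma 4.** *From a family of unbroken plans of value $V$ and load at most $\rho$, where $\rho\ge1$, one can construct a policy which earns at least $V/(4\rho)$.*

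*Proof.* Retain each plan independently with probability $1/(2\rho)$. When a retained plan first calls for activation, give it the server for its whole interval, provided that the server is free and no other plan starts at the same epoch. Otherwise abandon it.

Couple the system with independent runs of the plans, so that each project follows its run until it is abandoned. Given the run of plan $n$, the probability that another retained run is active at its starting epoch is at most $\frac12$. If none is, plan $n$ is carried out in full. ∎

## 5. The performance guarantee

**Theorem 1.** (Approximation with one speed per project.) *Under Assumption 1,*

$$R^{\rm opt}\le R^{\rm rel}\le2^{21}\Lambda R^{\rm opt}.$$

*There is a randomised policy $u$ with*

$$R^u\ge\frac{2^{-22}}{\Lambda}R^{\rm opt}\ge\frac{2^{-22}}{\log_2\{2/(1-\hat\varepsilon)\}}R^{\rm opt}.$$

*The policy, and an estimate of $R^{\rm opt}$ correct to within a factor $2^{22}\Lambda$, can be computed in time polynomial in the input length and $1/(1-\beta)$. The first $t$ decisions of $u$ take expected time polynomial in these quantities and $t$.*

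*Proof.* Take any family of load at most 1 and value $V$. Discard a plan of least value, and activate its project whenever the server would otherwise idle. The remaining plans have value $V^{\rm e}+V^{\rm l}\ge V/2$.

Toss a fair coin to choose between the policy of Lemma 2 and the policy obtained from Lemmas 3 and 4. Since $4\cdot78\cdot264<2^{17}$, the expected reward is at least

$$\frac1{2\Lambda}\big(2^{-19}V^{\rm e}+2^{-17}V^{\rm l}\big)\ge\frac{2^{-21}}\Lambda V.\tag{9}$$

Taking the supremum over families proves the first assertion.

For the algorithm, let $R_0\le R^{\rm opt}$ be the best reward obtainable by serving one project for ever. It is found by solving linear equations. If $R_0=0$, then every policy earns 0. Otherwise choose the least $T$ with

$$\frac{\beta^T\max_ir_i}{1-\beta}\le\frac{R_0}2.$$

Then $T$ is polynomial in the input length and $1/(1-\beta)$. Making all plans passive from epoch $T$ onwards reduces the value of a family of load at most 1 by at most $R_0/2$.

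Let $\alpha_i$ indicate whether $i$ is an initial state. The best truncated family is found by maximising $\sum_{t<T}\sum_i\beta^tr_ix_i^1(t)$ over nonnegative variables $x_i^a(t)$, $t<T$, subject to

$$\sum_ax_i^a(0)=\alpha_i,\qquad\sum_ax_j^a(t+1)=\sum_{i,a}x_i^a(t)P_{ij}^a,\qquad\sum_ix_i^1(t)\le1.$$

In state $i$ at epoch $t$, the corresponding plan takes action $a$ with probability proportional to $x_i^a(t)$. The value $V$ of this linear program is at least $R^{\rm opt}/2$, and it is at most $2^{21}\Lambda R^{\rm opt}$. Now apply (9).

The constructions of Lemmas 1–4 require only simulation of these plans. The variable $\Theta$ can be replaced by a Pólya urn, and a plan in Lemma 3 simulates on average at most $1/(1-\beta)$ pauses after its trigger. This gives the stated running time. ∎

**Remark 1.** The constants have not been optimised, and Theorem 1 is not a numerically useful certificate. Its content is that the loss does not grow with the number of projects, the number of states or the horizon. All models in the computational study of Glazebrook *et al.* (2002) satisfy Assumption 1 with $\Lambda\le3$.

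## 6. On the limits of approximation

### 6.1. A common speed

Fix a rational $\varepsilon\in(0,1)$, let every state have speed $\varepsilon$, and put $g=(1-\varepsilon)/\varepsilon$.

A *track* is a project whose route is a deterministic sequence of distinct states, ending in an absorbing state. Some of its states are designated *critical*. Its *reading* $\theta(t)$ starts at 0, and increases by 1 with each step from a critical state and by $1/\varepsilon$ with every other step. Under any policy,

$$\theta(t)=t+g\,a(t)-b(t)+M(t).\tag{10}$$

Here $a(t)$ counts the activations in noncritical states before $t$, and $b(t)$ counts the pauses in critical states. The martingale $M$ collects the increments $g$ or $-1$ from passive epochs in noncritical states.

We specify tracks by ranges of readings, in terms of a large integer $\sigma$. We take $\varepsilon\sigma$ and $\sigma/g$ to be integers, so that each range contains a whole number of states. For a horizon $T$, let $\mathcal G$ be the event that $|M(t)|\le\sigma$ for every track and all $t\le T$. The Azuma–Hoeffding inequality gives, under any policy,

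$$\mathrm P(\mathcal G^c)\le2NT\exp(-2\varepsilon^2\sigma^2/T).\tag{11}$$

We first show that the index policy $u_G$ cannot serve in Theorem 1.

**Proposition 1.** *For every $N\ge2$ there is a problem with common speed $\varepsilon$ in which*

$$R^{u_G}\le\frac{6}{\varepsilon(N-1)}R^{\rm opt}.$$

*Proof.* Put $n=N-1$, $B=\lceil3n^2/(1-\varepsilon)\rceil\sigma$, $T=2B$ and $\beta=1-1/(4B)$. Take $n$ copies of a track whose critical states are those with readings in $[B,B+\sigma)$. Critical states have reward 1 and the others have reward 0. The last project has a single state, whose reward and index equal $2g(1-\beta)\sigma$. Let $\sigma\to\infty$, so that $\mathrm P(\mathcal G)\to1$.

Let $G_i\ge0$ be the index of a noncritical state $i$ of a track. Let $v$ be the optimal value function of that track alone when each activation is charged $G_i$. Both actions are optimal in $i$, so

$$v_i=-G_i+\beta(Pv)_i=\beta(P^0v)_i.$$

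Hence $G_i=g(1-\beta)v_i\le g(1-\beta)\sigma$, and $u_G$ never activates a track in a noncritical state.

By (10), on $\mathcal G$ every track first becomes critical between epochs $B-\sigma$ and $B+\sigma$. With probability tending to 1, each leaves its critical states within a further $2\sigma/\varepsilon$ epochs. The single-state project earns at most $2g\sigma$. Therefore

$$R^{u_G}\le\{2+2/\varepsilon+2g+o(1)\}\sigma=\{4/\varepsilon+o(1)\}\sigma.$$

Now begin instead by activating track $k$ for $3k\sigma/g$ epochs, for $k=1,\dots,n$ in turn. This takes at most $\varepsilon B$ epochs, during which no track is critical. Afterwards activate a critical track if there is one, and otherwise the single-state project. On $\mathcal G$, track $k$ is critical only during

$$[B-(3k+1)\sigma,\ B-(3k-2)\sigma).$$

These intervals are disjoint and precede $B$. Since $\beta^B\ge\frac34$, we obtain $R^{\rm opt}\ge\{\frac34-o(1)\}n\sigma$. ∎

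For the next result it is convenient to work with penalties. Given $C,F\subseteq E$, say that a *fault* occurs whenever a project is passive in $C$ or active in $F$. Let $L^u$ be the expected discounted number of faults. The following is an instance of the elimination of passive rewards in Niño-Mora (2001).

**Lemma 5.** *Let $h=(I-\beta P^0)^{-1}\mathbf 1_C$. The rewards $r=(I-\beta P)h+\varepsilon^{-1}\mathbf 1-\mathbf 1_F$ are nonnegative, and for every policy*

$$R^u=R^*-L^u,\qquad\text{where }R^*=\sum_i\alpha_ih_i+\frac1{\varepsilon(1-\beta)}.$$

*Proof.* We have $I-\beta P^0=\varepsilon(I-\beta P)+(1-\varepsilon)(1-\beta)I$ and $0\le(1-\beta)h_i\le1$. Hence

$$(I-\beta P)h=\varepsilon^{-1}\mathbf 1_C-g(1-\beta)h\ge-g\mathbf 1.$$

As $\varepsilon^{-1}=g+1$, it follows that $r\ge0$. For a project with states $X_t$ and actions $a_t$, telescoping gives

$$\mathrm E\sum_t\beta^t\{(I-\beta P^{a_t})h\}(X_t)=h(X_0).$$

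Summing over the projects gives the result. ∎

**Theorem 2.** (No approximation scheme.) *For each rational $\varepsilon\in(0,1)$ there is a $c(\varepsilon)>0$ such that approximating $R^{\rm opt}$ within a factor $1+c(\varepsilon)$ is NP-hard for problems with common speed $\varepsilon$. This holds even when $1/(1-\beta)$ is bounded by a polynomial in $N$.*

*Proof.* There is a constant $\rho>0$ for which it is NP-hard to distinguish 3-colourable 5-regular graphs from 5-regular graphs in which every 3-colouring leaves at least a fraction $\rho$ of the edges monochromatic. This is due to Feige *et al.* (2002), building on Petrank (1994).

Take such a graph, with vertices $1,\dots,n$ and edges $1,\dots,m$, where $m=5n/2$ and $n$ is large. Choose an admissible $\sigma$ of order $n^2$, and put

$$\Gamma=\Big\lceil\frac{200}{1-\varepsilon}\Big\rceil\sigma,\qquad T=(n+m+1)\Gamma,\qquad\beta=1-\frac1{2T}.$$

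Each vertex $v$ has a track, ending at reading $T$, whose states are of three kinds:

- the $66\sigma/g$ states with readings in $[v\Gamma,\ v\Gamma+66\sigma/(1-\varepsilon))$ are noncritical and are called *free*;
- for each edge $e$ at $v$, the states with readings in $[(n+e)\Gamma,\ (n+e)\Gamma+30\sigma)$ are critical and belong to $C$;
- all remaining states are noncritical and belong to $F$.

One further project has a single state, in neither $C$ nor $F$. Use the rewards of Lemma 5. Each track has $150\sigma$ critical states, so

$$R^*\le(150n\sigma+2T)/\varepsilon=O(n\sigma).$$

By (11), $\mathrm P(\mathcal G^c)$ is exponentially small in $n$.

*Suppose that the graph has a proper colouring $\chi$, with values 0, 1 and 2.* Activate track $v$ in its first $33\sigma\chi(v)/g$ free states and in its critical states, breaking any conflict arbitrarily. At all other epochs activate the single-state project.

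On $\mathcal G$, and until a first conflict, (10) gives $-\sigma\le\theta_v(t)-t\le67\sigma$. Ranges which begin at different multiples of $\Gamma$ are therefore occupied at different times. Track $v$ is in the range of edge $e$ only when

$$t+33\sigma\chi(v)-(n+e)\Gamma\in[-\sigma,31\sigma),$$

and these sets of epochs are disjoint for the two ends of $e$. So there is no first conflict. Every track has passed all these ranges by epoch $T$, and no fault ever occurs. Thus

$$L^u\le\frac{N\,\mathrm P(\mathcal G^c)}{1-\beta}\le1.$$

*Suppose that every 3-colouring has at least $\rho m$ monochromatic edges.* Consider any policy, on the event $\mathcal G$. Call $v$ *clean* if its track has fewer than $\varepsilon\sigma$ faults before $T$. Let $s_v\in[0,66\sigma]$ be $g$ times the number of its activations in free states before $T$.

For a clean $v$, (10) gives $\theta_v(t)\ge t-2\sigma$ for $t\le T$. Once the free states have been passed, it gives $|\theta_v(t)-t-s_v|\le2\sigma$. Consequently, for each edge $e$ at $v$, the track is critical whenever

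$$t+s_v-(n+e)\Gamma\in[2\sigma,28\sigma).$$

Colour each vertex according to the third of $[0,66\sigma]$ which contains $s_v$. If both ends of a monochromatic edge were clean, they would be critical together for at least $4\sigma$ epochs before $T$. Each such epoch gives a fault to one of them, which contradicts cleanliness.

Hence at least $\rho m/5=\rho n/2$ vertices are not clean. Since $\beta^T\ge\frac12$ and $\mathrm P(\mathcal G)\ge\frac12$, we obtain $L^u\ge\rho\varepsilon n\sigma/8$.

The optimal reward is therefore at least $R^*-1$ in the first case and at most $R^*-\rho\varepsilon n\sigma/8$ in the second. As $R^*=O(n\sigma)$, the theorem follows. ∎

### 6.2. Speeds which vary within a project

We now drop Assumption 1. Under any policy, a project earns no more than it would by being served for ever, since it follows the same route and takes no step sooner. Serving the best single project therefore earns at least $R^{\rm opt}/N$. Essentially nothing better is possible in general. Guha *et al.* (2010) have a hardness result in a similar spirit for a different model.

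**Theorem 3.** (Two speeds within a project.) *Fix rational $\beta\in(0,1)$ and $\varepsilon\in[0,1)$, and let $\zeta>0$. For problems in which each state has speed $\varepsilon$ or $1-N^{-3}$, it is NP-hard to approximate $R^{\rm opt}$ within a factor $N^{1-\zeta}$.*

*Proof.* For every $\zeta>0$, it is NP-hard to approximate the independence number $\iota$ of an $N$-vertex graph within a factor $N^{1-\zeta}$ (Zuckerman (2007)). It suffices to construct, for large $N$, a problem with $\iota/2\le R^{\rm opt}\le2\iota$.

Let the edges be $1,\dots,m$. Put $\kappa=\varepsilon+(1-\varepsilon)\beta$, and let $d=O(\log N)$ be the least integer with $\kappa^d\le1/(2N)$.

The project of vertex $v\in\{1,\dots,N\}$ has the deterministic route $0,1,\dots,3dm+v$, followed by an absorbing state. Its only nonzero reward is $\beta^{-(3dm+v)}$, in state $3dm+v$. States $3d(e-1),\dots,3de-1$ form *block* $e$. They are *slow*, with speed $\varepsilon$, if $v$ is an end of edge $e$. All other states have speed $1-N^{-3}$. A project which pauses $p$ times before leaving its reward state earns at most $\beta^p$.

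Take a largest independent set. During epochs $3d(e-1),\dots,3de-1$, activate the end of $e$ belonging to this set, if there is one. At epoch $3dm+v$, activate $v$. Each member of the set earns 1 unless it pauses in a state that is not slow. This has probability at most $(3dm+N)N^{-3}\le\frac12$. Thus $R^{\rm opt}\ge\iota/2$.

Now consider any policy. Call a project *punctual* if it pauses fewer than $d$ times before leaving its reward state, and is passive in slow states fewer than $d$ times. If both ends of edge $e$ were punctual, both would be in block $e$ during the $2d$ epochs $3de-2d,\dots,3de-1$. One of them would then be passive in slow states at least $d$ times. So the punctual projects form an independent set, and together they earn at most $\iota$.

A project with $d$ or more pauses earns at most $\beta^d\le\kappa^d$. Each passive epoch in a slow state multiplies $\beta^{p}$, where $p$ counts the pauses so far, by a factor of conditional mean $\kappa$. The expected reward of a project on the event that it has $d$ such epochs is therefore also at most $\kappa^d$. Hence

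$$R^{\rm opt}\le\iota+2N\kappa^d\le\iota+1\le2\iota.\qquad∎$$

**Remark 2.** The problems in Theorem 3 have a fixed discount factor and $\Lambda=O(\log N)$. If the same two speeds were assigned to projects instead of to states, Theorem 1 would give a polynomial-time $O(\log N)$-approximation. Two questions remain open. We do not know whether the factor $\Lambda$ in Theorem 1 is necessary. Nor do we know whether a constant factor is attainable for state-dependent speeds bounded away from 1, where (1) fails and Theorem 3 does not apply.
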